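\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,framed}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathrm{E}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\U}{\mathbb{U}}
\newcommand{\SR}{\mathrm{SR}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{On the Number of States per Weight Needed for\\ On-Line Learning of the Binary Perceptron}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A perceptron with $N$ binary weights can be learned on-line from $O(N)$ examples if every weight has about $\sqrt N$ internal states. Kinzel and Urbanczik conjectured in 1997 that fewer states do not suffice. We study rules in which each weight has $L$ states and is updated from its own state, its own input, the label, and an arbitrary $B$-bit signal computed from the whole network. These include fixed-point stochastic gradient descent with any coordinate-wise rounding and any stepsize schedule. We prove the conjecture for every fixed $B$, and we disprove it for unrestricted updates. We also determine the cost of using fewer states. For $L\ge N^{\eps}$, the optimal number of examples is $\Theta(N+N^{3/2}/L)$ without a signal. With a signal and logistic label noise, it is $\Theta(N+N^{4/3}/(L^2B)^{1/3})$.
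\end{abstract}

\section{Introduction}
Many neural networks can be deployed with very few bits per weight. Their training, however, usually relies on longer hidden words in which small updates are accumulated \cite{courbariaux}. Stochastic rounding allows these words to be shortened \cite{gupta}, and it is natural to ask how short they can become with the best possible update rule.

This work is concerned with the basic instance of this question, posed by Kinzel and Urbanczik \cite{ku}. A teacher perceptron has $N$ weights $\pm1$. Each weight of the student takes one of $L$ values, and each example is seen once. Kinzel and Urbanczik showed that the clipped Hebb rule reaches a nonzero overlap with the teacher from $O(N)$ examples when $L$ is of order $\sqrt N$. They also argued that for $L=2$ no single update can increase a positive overlap on average. They concluded with the conjecture that no other algorithm improves on the scaling $L\sim\sqrt N$.

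\textbf{Previous work.}
Several rules with discrete hidden states have been designed and analyzed for this model \cite{bbbz,baldassi}, but such analyses do not exclude other rules. Lower bounds for general algorithms come from the theory of finite memory. Hellman and Cover \cite{hc} treated a single time-invariant automaton. For time-dependent automata, the task of detecting a small bias is known as the coin problem \cite{bv}. Braverman, Garg and Woodruff \cite{bgw} proved that the majority of $n$ random bits requires $\Omega(\log n)$ bits of memory, together with a direct sum theorem; see \cite{multi} for several passes.

The closest result to ours is that of Braverman, Garg and Zamir \cite{bgz}. They showed that, for a single automaton reading $n$ coins, the bias $n^{-1/3}$ separates logarithmically from polynomially many states. Recently, Wu, Wang and Deng \cite{wwd} determined the cost of limited total memory in $N$-dimensional streaming mean estimation: with $b$ bits per coordinate, the sample size grows by a factor of order $1+\log N/(1+b)$.

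These results determine the number of bits up to a constant factor, whereas the conjecture concerns the number of states. Moreover, the weights of a perceptron are not independent automata. They are coupled by the error signal, and a noise-free label couples their inputs.

\textbf{Contributions of the paper.}
We show that the answer depends on how much the weights can communicate. The conjecture holds for all rules whose weights share a bounded number of bits per example. This class contains the usual three-factor rules \cite{fg} with a finite-precision third factor. In particular, fixed-point training from $O(N)$ examples needs $\frac12\log_2N-O(1)$ bits per weight, for every rounding scheme. For unrestricted updates the conjecture fails, since $L=N^\eps$ suffices. For smoothly noisy labels we find the optimal sample size, up to constant factors, throughout the range between these extremes.

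\textbf{Notations.}
We write $\|\cdot\|$ for the Euclidean norm, $\|Y\|_2=(\E\|Y\|^2)^{1/2}$ for a random vector, and $\circ$ for the entrywise product. Further, $x_+=\max\{x,0\}$ and $x_-=(-x)_+$. Mutual information $I$ and relative entropy $\KL$ are measured in nats. Positive constants $c,C$ may change from line to line. They may depend on the link function $g$ introduced below, and on parameters shown as subscripts.

\subsection{Problem setting}
Let $N\ge3$ be odd, and let the teacher $\theta$ be uniform on $\{\pm1\}^N$. The inputs $x^{(1)},\dots,x^{(n)}$ are independent and uniform on $\{\pm1\}^N$. Their labels $y^{(t)}\in\{\pm1\}$ are drawn independently with
\[
P(y=1\mid x,\theta)=g\big(\ip{\theta}{x}/\sqrt N\big).
\]
The link $g$ is fixed, nondecreasing and nonconstant, and $g(z)+g(-z)=1$. The labels are \emph{noise-free} if $y=\mathrm{sign}\ip{\theta}{x}$, as in \cite{ku}. They are \emph{smoothly noisy} if $g>0$ and $\ln g$ has bounded first and second derivatives. Every logistic link is of the latter kind.

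\begin{definition}[$(L,B)$-rule]
Let $L\ge2$ and $0\le B\le N$ be integers. Weight $i$ has a state $J_i\in\{1,\dots,L\}$. At step $t$, a signal is computed and the states are updated by
\[
s^{(t)}=G_t\big(J^{(t-1)},x^{(t)},y^{(t)}\big)\in\{0,1\}^B,\qquad
J_i^{(t)}=f_{t,i}\big(J_i^{(t-1)},x_i^{(t)},y^{(t)},s^{(t)}\big).
\]
The estimate $\hat\theta_i\in\{\pm1\}$ is a function of $J_i^{(n)}$. All maps are arbitrary. They and the initial states may depend on a random seed that is independent of the teacher and the examples.
\end{definition}

For stochastic gradient descent, $J_i$ consists of the stored weight and its optimizer state, and the signal is the rounded derivative of the loss with respect to the output. The map $f_{t,i}$ contains the stepsize and the rounding, which may be deterministic, unbiased or biased. The Hebb rule has $B=0$.

The quality of a rule is its expected overlap $R=\E\ip{\hat\theta}{\theta}/N$. We put $\alpha=n/N$. For $q\in(0,1)$, we denote by $n_q(L,B)$ the least $n$ for which some $(L,B)$-rule has $R\ge q$.

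\subsection{Main theoretical contributions}
Fix $q\in(0,1)$ and $\eps>0$, and let $N\to\infty$. For noise-free labels and every fixed $B$, we prove that
\begin{equation}\label{eq:main1}
n_q(L,B)=O(N)\quad\Longleftrightarrow\quad L=\Omega(\sqrt N).
\end{equation}
For $L\ge N^\eps$ we further prove that
\begin{align}
n_q(L,0)&=\Theta\Big(N+\frac{N^{3/2}}{L}\Big)&&\text{for every link},\label{eq:main2}\\
n_q(L,B)&=\Theta\Big(N+\frac{N^{4/3}}{(L^2B)^{1/3}}\Big)&&\text{for smoothly noisy labels and }1\le B\le N.\label{eq:main3}
\end{align}
The constants in \eqref{eq:main2} and \eqref{eq:main3} depend only on $q$, $\eps$ and $g$. Thus, for $N^\eps\le L\le N^{1/2-\eps}$, a single shared bit per example saves a polynomial factor. With noisy labels, a linear sample size is possible exactly when $L^2B=\Omega(N)$.

All lower bounds hold for every $L\ge2$, and all upper bounds hold for every link. For noise-free labels with a signal, we establish the threshold \eqref{eq:main1}, but not the lower bound in \eqref{eq:main3}. Table~\ref{tab:sum} lists the individual results.

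\begin{table}[htb]
\centering
\caption{Overview of the results.}\label{tab:sum}
\begin{tabular}{@{}cllll@{}}
\toprule
Case&Signal&Labels&Result&Reference\\\midrule
I&$B=0$&any&$R\le2(nL)^{1/3}/\sqrt N$&Theorem~\ref{thm:I}\\
II&$B\ge1$&smoothly noisy&$R^2\le C(1+\alpha)(L^2B/N)^{1/3}$&Theorem~\ref{thm:II}\\
III&$B\ge1$&noise-free&$R\le e^{C(1+\alpha)\sqrt B}(L^2/N)^{1/400}$&Theorem~\ref{thm:III}\\
all&any&any&upper bounds in \eqref{eq:main1}--\eqref{eq:main3}&Theorem~\ref{thm:upper}\\
&unrestricted&any&$L=N^\eps$ and $n=O(N)$ suffice&Corollary~\ref{cor:free}\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Outline of the paper}
Section~\ref{sec:acc} treats a single weight. Section~\ref{sec:signal} explains how the coupling through the signal is controlled and distinguishes three cases. The lower bounds for these cases are proved in Section~\ref{sec:lower}. Section~\ref{sec:upper} gives the matching rules and compares them with unrestricted updates. We conclude in Section~\ref{sec:concl}.

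\section{Finite-state accumulators and rounding}\label{sec:acc}
An \emph{accumulator} reads a sequence of signs and has at most $L$ states after each step. Its transitions may depend on time. We determine how strongly its final state can respond to a small bias.

\subsection{Review of entropy inequalities}
We use the following standard facts \cite{blm}. For probability laws $P,Q$ and a function $F$,
\begin{equation}\label{eq:dv}
\E_PF\le\KL(P\|Q)+\ln\E_Qe^F.
\end{equation}
A vector $Y$ is $v$-subgaussian under $Q$ if $\ln\E_Qe^{\ip{a}{Y-\E_QY}}\le v\|a\|^2/2$ for all $a$. In that case \eqref{eq:dv} gives
\begin{equation}\label{eq:shift}
\|\E_PY-\E_QY\|^2\le2v\,\KL(P\|Q).
\end{equation}
A vector with independent entries in $[-K,K]$ is $K^2$-subgaussian. A scalar $Y$ with $\E e^{Y^2/v}\le e$ is $Cv$-subgaussian. For independent fair signs $\xi$ and a unit vector $a$, we have $\E e^{\ip a\xi^2/4}\le\sqrt2$.

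\subsection{The sensitivity of an accumulator}
The exponent $1/3$ in the next result is the one discovered in \cite{bgz}. We need the precise dependence on $L$ and a tail bound. Both follow from counting the meetings of two independent runs.

\begin{proposition}\label{prop:acc}
Let a deterministic accumulator with $L$ states read independent fair signs $\xi\in\{\pm1\}^m$, and let $M$ be its final state. For $a\in[-1,1]^m$, put $V=\E[\ip a\xi\mid M]$ and $A=(mL)^{1/3}$. Then
\[
P(|V|\ge x)\le2\exp\big(-(x/2A)^{3/2}\big)\qquad\text{for all }x>0.
\]
\end{proposition}
\begin{proof}
Let $\mathcal E=\{V\ge x\}$ have probability $p>0$. A \emph{node} $v$ consists of a time in $\{0,\dots,m-1\}$ and a state, so there are at most $mL$ nodes. Let $\pi_v$ be the probability of visiting $v$, and let $p_v$ be the probability of $\mathcal E$ when starting from $v$. The two successors of $v$ have values $p_v\pm w_v$, with $w_v\ge0$. We omit nodes with $p_v=0$, for which $w_v=0$. Then
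\begin{equation}\label{eq:xp}
xp\le\E[1_{\mathcal E}\ip a\xi]\le\sum_v\pi_vw_v.
\end{equation}
Along a run, the values form a martingale that starts at $p$ and ends in $\{0,1\}$. A step from $v$ increases the mean of $z\ln z$, evaluated at the current value $z$, by at least $w_v^2/(2p_v)$. Hence
\begin{equation}\label{eq:one}
\sum_v\pi_vw_v^2/p_v\le2p\ln(1/p).
\end{equation}

Now take two independent runs, and evaluate
\[
\Phi(z,z')=2zz'\ln(zz')-\min\{z,z'\}^2
\]
at their values. This function is convex in each variable. Indeed, its second derivative in $z$ is $2z'/z-2\ge0$ for $z<z'$ and $2z'/z$ for $z>z'$, and its first derivative jumps upwards at $z=z'$. So no step decreases its conditional mean.

Suppose that both runs are at $v$, which has probability $\pi_v^2$. The mean of the first term of $\Phi$ then increases by at least $2w_v^2$. The mean of the squared minimum becomes
\[
\tfrac34(p_v-w_v)^2+\tfrac14(p_v+w_v)^2=p_v^2-p_vw_v+w_v^2.
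\]
Thus the mean of $\Phi$ increases by at least $p_vw_v$. Its initial value is $4p^2\ln p-p^2$ and its final mean is $-p^2$. Therefore
\begin{equation}\label{eq:two}
\sum_v\pi_v^2p_vw_v\le4p^2\ln(1/p).
\end{equation}
Since $\pi_vw_v=(\pi_vw_v^2/p_v)^{1/3}(\pi_v^2p_vw_v)^{1/3}$, H\"older's inequality and \eqref{eq:xp}--\eqref{eq:two} give $x\le2A(\ln(1/p))^{2/3}$. The same argument applies to $-V$.
\end{proof}

In particular, $\E e^{|V|/A}\le C$. Since $\E V=0$, we also have $\ln\E e^{\lambda V/A}\le C\lambda^2$ for $|\lambda|\le1$. Consequently,
\begin{equation}\label{eq:clip}
\E(|V|-TA)_+^2\le CA^2e^{-T/2}\qquad(T\ge0).
\end{equation}
Moreover, let the same function $V$ be evaluated on an input whose law $P$ has relative entropy $\kappa$ with respect to fair signs. Then \eqref{eq:dv} yields
\begin{equation}\label{eq:tilt}
|\E_PV|\le CA(\sqrt\kappa+\kappa).
\end{equation}

\subsection{Amplification by stochastic rounding}
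For $z\in[-1,1]$, let $\SR(z)$ be a random sign with mean $z$. Nested counters whose outputs are rounded in this way attain the order $(mL)^{1/3}$. The idea of using the clock in place of a recursion stack is taken from \cite{bgz}.

\begin{lemma}\label{lem:amp}
Fix $\eps>0$. Let $N$ be large, $L\ge N^\eps$ and $1\le H\le\sqrt N$. There is a randomized accumulator with $L$ states that reads at most $C_\eps(H^2+H^3/L)$ signs and outputs a sign with the following property. If the inputs are independent with mean $b$, where $|b|\le1/H$, then the mean of the output is $b$ times a factor in $[c_\eps H,H]$.
\end{lemma}
The proofs of this and all later lemmas are collected in Appendix~\ref{app}.

\section{Update rules with a shared signal}\label{sec:signal}
Put $\xi^{(t)}=y^{(t)}x^{(t)}$. Given $\theta$, these vectors are independent, with density $2g(\ip\theta\xi/\sqrt N)\le2$ with respect to the uniform law. The $i$th entry has mean $\beta\theta_i$, where
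\[
\beta=\E[z(2g(z)-1)]/\sqrt N,\qquad z=\ip\theta x/\sqrt N.
\]
We have $\beta\le1/\sqrt N$, and $\beta\ge c/\sqrt N$ for large $N$ by the central limit theorem.

\subsection{Recap of the assumptions}
The labels $y^{(t)}$ are fair signs, independent of $\theta$ and of all $\xi^{(t)}$. We may therefore condition on the labels and on the seed. This justifies the following convention for the lower bounds.

\begin{framed}
\begin{assumption}
In Sections~\ref{sec:signal} and~\ref{sec:lower}, the rule is deterministic. The signal is a function of the current states and of $\xi^{(t)}$. Weight $i$ is updated from its own state, $\xi_i^{(t)}$ and the signal.
\end{assumption}
\end{framed}

We distinguish three cases. In \textbf{Case I}, $B=0$. In \textbf{Case II}, $B\ge1$ and the labels are smoothly noisy. In \textbf{Case III}, $B\ge1$ and the labels are noise-free.

\subsection{Freezing the signal}
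Let $B\ge1$. A \emph{block} consists of $m$ consecutive steps, started from fixed states. Its data form an $m\times N$ matrix $\Xi$, with rows $\xi^{(t)}$ and columns $\xi_i$. Let $s$ be its sequence of signals. In Case II we append to each signal one random sign, which the weights ignore. In either case, $s$ ranges over a set of at most $2^{m(B+1)}$ elements.

For each fixed $s$, weight $i$ is an accumulator reading $\xi_i$. Let $M_i=M_i(s,\xi_i)$ be its final state. The \emph{outcome} of the block is $O=(s,M_1,\dots,M_N)$.

Let $\U$ be the reference law under which $s$ and $\Xi$ are independent and uniform. Under $\U$, the columns are independent given $s$, and also given $O$. The true law $P$ of $(s,\Xi)$, for a fixed or a random teacher, satisfies $P\le2^{m(B+2)}\U$. Hence
\begin{equation}\label{eq:dom}
\KL(P\|\U)\le\Lambda:=3mB.
\end{equation}
Expectations without a subscript refer to $P$.

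\begin{lemma}\label{lem:freeze}
Let $Y_i=Y_i(s,\xi_i)\in[-K,K]$ for $i=1,\dots,N$, and put $\bar Y=\E_\U[Y\mid O]$. Then
\[
\E\|\E[Y\mid O]-\bar Y\|^2\le2K^2\Lambda,\qquad
\E\|\bar Y\|^2\le K^2\Lambda+2\max_s\E_\U[\|\bar Y\|^2\mid s].
\]
Both bounds also hold with $O$ replaced by $s$ throughout.
\end{lemma}

\section{Lower bounds for the three cases}\label{sec:lower}
\subsection{Case I}
Without a signal, every weight faces its own coin problem.

\begin{theorem}\label{thm:I}
Every $(L,0)$-rule satisfies $R\le2(nL)^{1/3}/\sqrt N$ and $R^2\le C\alpha$.
\end{theorem}
\begin{proof}
Let $p(b)$ be the probability that weight $i$ outputs $+1$ on independent signs of mean $b$. Then $\E\theta_i\hat\theta_i=p(\beta)-p(-\beta)$. Define $\pi_v$ and $p_v$ for this event and input law as in Proposition~\ref{prop:acc}. Let $2w_v$ be the absolute difference between the values of the two successors of $v$. Then $|p'(b)|\le\sum_v\pi_vw_v$.

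The martingale of values has final variance at most $1/4$. The absolute difference between two independent copies is a submartingale with final mean at most $1/2$. Therefore
\[
(1-b^2)\sum_v\pi_vw_v^2\le\tfrac14,\qquad(1-b^2)\sum_v\pi_v^2w_v\le\tfrac12.
\]
For $|b|\le\beta\le1/\sqrt3$, H\"older's inequality gives $|p'(b)|\le(nL)^{1/3}$, which proves the first bound. The second follows from Pinsker's inequality, since the two input laws have relative entropy at most $Cn\beta^2$.
\end{proof}

\subsection{Case II}
A signal can move information from one weight to another. We control this by applying Lemma~\ref{lem:freeze} on every dyadic time scale.

\begin{theorem}\label{thm:II}
For smoothly noisy labels and $B\ge1$, every $(L,B)$-rule satisfies
\[
R^2\le C(1+\alpha)\,(L^2B/N)^{1/3}\qquad\text{and}\qquad R^2\le C\alpha.
\]
\end{theorem}
\begin{proof}
We may assume that $N$ is large. Fix $\theta$, and put $u^{(t)}=\theta\circ\xi^{(t)}$ and $z^{(t)}=\sum_iu^{(t)}_i/\sqrt N$.

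\emph{Step 1: likelihood ratios.}
Flipping $\theta_i$ multiplies the density of an example by
\begin{equation}\label{eq:lr}
\frac{g(z-2u_i/\sqrt N)}{g(z)}=1+\frac{a(z)u_i}{\sqrt N}+r_i,\qquad|a(z)|\le a_0,\quad|r_i|\le C/N,
\end{equation}
where $a=-2(\ln g)'$. Append $\varsigma_t=\SR(a(z^{(t)})/a_0)$ to the signal, and define
\[
\lambda_i^{(t)}=1+a_0\varsigma_tu_i^{(t)}/\sqrt N+r_i^{(t)}>0.
\]
The conditional mean of $\lambda_i^{(t)}$ given $\xi^{(t)}$ is \eqref{eq:lr}. Reweighting each step by $\lambda_i^{(t)}$ thus gives a probability law $P_i$ under which the examples come from the flipped teacher. For a block of length $m\le N$, define
\[
D_i=\frac{\sqrt N}{a_0}\Big(\E\Big[\prod_t\lambda_i^{(t)}\Bigm|O\Big]-1\Big).
\]
We have $\E D=0$. Since $\E(\lambda_i^{(t)})^2\le1+C/N$, we also have
\begin{equation}\label{eq:crude}
\E D_i^2\le Cm.
\end{equation}

\emph{Step 2: local approximations.}
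Let $2^k$ be the largest power of two not exceeding $N/B$. For $0\le j\le k$, put
\[
m_j=2^j,\qquad A_j=(m_jL)^{1/3},\qquad K_j=2(k-j+1)A_j.
\]
For a block of length $m_j$, let $V_i=\E_\U[\sum_t\varsigma_tu_i^{(t)}\mid s,M_i]$, and let $\tilde V_i$ be $V_i$ clipped to $[-K_j,K_j]$. By \eqref{eq:clip}, for every $s$,
\begin{equation}\label{eq:cliperr}
\E_\U[\|V-\tilde V\|^2\mid s]\le CNA_j^2\,2^{j-k}\le Cm_jBA_j^2.
\end{equation}
As $\E_\U[V\mid s]=0$, Lemma~\ref{lem:freeze} with conditioning on $s$ gives
\begin{equation}\label{eq:bias}
\|\E\tilde V\|\le CK_j\sqrt{m_jB}.
\end{equation}
Let $F=D-\tilde V+\E\tilde V$, which has mean zero. Let $\eta_j$ be the supremum of $\|F\|_2$ over all blocks of length $m_j$ and all starting states. For $j=0$ no clipping occurs. Lemma~\ref{lem:freeze} with $Y=\varsigma u$, together with $\sqrt N\|r\|\le C$ and \eqref{eq:bias}, then yields $\eta_0\le CK_0\sqrt B$.

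\emph{Step 3: recursion.}
Split a block of length $m_j$ into halves, indicated by superscripts $1$ and $2$. The quantities of the second half are defined conditionally on $O^1$. Given $O^1$, the second half is independent of the data of the first. Moreover, $O$ is a function of $(O^1,O^2)$. It follows that
\[
D=\E\big[D^1+D^2+a_0N^{-1/2}D^1\circ D^2\bigm|O\big].
\]
With $Y=\tilde V^1+\tilde V^2-\tilde V$, this becomes
\begin{equation}\label{eq:rec}
F=\E\Big[F^1+F^2+Y+a_0N^{-1/2}D^1\circ D^2-\E\tilde V^1-\E[\tilde V^2\mid O^1]\Bigm|O\Big]+\E\tilde V.
\end{equation}
Since $\E[F^2\mid O^1]=0$, we have $\|F^1+F^2\|_2\le\sqrt2\,\eta_{j-1}$. The three means in \eqref{eq:rec} are bounded by \eqref{eq:bias}, where $K_{j-1}\le2K_j$.

Next, $Y_i$ is a function of $(s,\xi_i)$ bounded by $5K_j$. Under $\U$ and given $s$, the sum $V_i^1+V_i^2$ is the conditional mean of $\sum_t\varsigma_tu_i^{(t)}$ given the middle and final states of weight $i$. Therefore $\E_\U[V^1+V^2-V\mid O]=0$, and $\E_\U[Y\mid O]$ is a conditional mean of clipping errors only. Lemma~\ref{lem:freeze} and \eqref{eq:cliperr} give
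\[
\|\E[Y\mid O]\|_2\le CK_j\sqrt{m_jB}.
\]
Finally, applying \eqref{eq:crude} to the second half gives
\[
\|D^1\circ D^2\|_2\le C\sqrt{m_j}\,\|D^1\|_2\le C\sqrt{m_j}\,(\eta_{j-1}+K_j\sqrt N).
\]
Inserting these bounds in \eqref{eq:rec}, we obtain
\[
\frac{\eta_j}{\sqrt{m_j}}\le\Big(1+C\sqrt{m_j/N}\Big)\frac{\eta_{j-1}}{\sqrt{m_{j-1}}}+CK_j\sqrt B.
\]
The product of the factors in parentheses is bounded, and $\sum_jK_j\le CA_k$. Hence $\eta_k\le CA_k\sqrt N$. Since $\|\tilde V\|\le2A_k\sqrt N$ at level $k$, every block of length $m_k$ satisfies
\begin{equation}\label{eq:top}
\E\|D\|^2\le CN(NL/B)^{2/3}.
\end{equation}

\emph{Step 4: conclusion.}
Cover the run by $\lceil n/m_k\rceil\le2(1+\alpha)B$ blocks, adding idle steps if needed. Let $D^{[l]}$ belong to block $l$. The likelihood ratio of the first $l$ outcomes under $P_i$ and $P$ is the martingale
\[
Z_l=\prod_{l'\le l}\big(1+a_0D_i^{[l']}/\sqrt N\big).
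\]
Put $\chi_i=(a_0^2/N)\sum_l\E(D_i^{[l]})^2$, and stop $Z$ when it first exceeds $2$. The stopped martingale has variance at most $4\chi_i$, so it exceeds $2$ with probability at most $\min\{1,4\chi_i\}\le2\sqrt{\chi_i}$. The total variation distance between the two laws of the outcomes is the mean of $(1-Z)_+$ at the last block. It is therefore at most $4\sqrt{\chi_i}$.

The average of this distance over $\theta$ bounds $\E\theta_i\hat\theta_i$. By \eqref{eq:top}, for every $\theta$,
\[
\frac1N\sum_i\chi_i\le\frac{C(1+\alpha)B}{N}\Big(\frac{NL}B\Big)^{2/3}=C(1+\alpha)\Big(\frac{L^2B}N\Big)^{1/3}.
\]
The first claim follows from the Cauchy--Schwarz inequality. The second follows from Pinsker's inequality, since by \eqref{eq:lr} one example has relative entropy at most $C/N$ between the two teachers.
\end{proof}

The second bound shows that $R\ge q$ forces $\alpha\ge c_q$. The first then gives the lower bound in \eqref{eq:main3}.

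\subsection{Case III}
For noise-free labels the expansion \eqref{eq:lr} is unavailable: if all other teacher weights are known, a single example can determine $\theta_i$. We therefore follow the mutual information with the whole teacher. A block of $m$ examples carries at most $m\ln2$ nats about $\theta$. We show that almost all of this information is absent from the outcome, by recovering it from the columns of $\Xi$ one at a time.

Throughout this subsection, we put
\[
m=\lceil L\sqrt N\rceil,\qquad\mu=m/N,
\]
so that $\mu\ge N^{-1/2}$ and $L^2/m\le\mu$.

\begin{proposition}\label{prop:block}
Suppose that $1\le B\le\mu^{-1/100}$. Let $\theta$ have any law $\nu$ with $\max\nu\le e^h2^{-N}$. For a block of length $m$, put $\Delta^2=\E\|\E[\theta\mid\Xi]-\E\theta\|^2/N$. Then
\[
I(\theta;O)\le Cm\sqrt B\,\big(h/N+\Delta+\mu^{1/100}\big).
\]
\end{proposition}

The linear dependence on $h$ is what allows us to iterate this bound. Before proving it, we introduce the parameters
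\[
\delta=\frac{h+2m}N+\mu^{1/100},\qquad T=\delta^{-2},\qquad\tau=\frac T{\sqrt N},\qquad\sigma^2=m\tau^2=T^2\mu.
\]
Since $I(\theta;O)\le I(\theta;\Xi)\le m\ln2$, we may assume that $\delta$ is smaller than a suitable absolute constant. This also makes $N$ large. From $T\le\mu^{-1/50}$ we get
\begin{equation}\label{eq:small}
TB\mu^{1/6}\le\delta,\qquad T^4B\mu^{1/2}\le\delta^2.
\end{equation}

The rows $u^{(t)}=\theta\circ\xi^{(t)}$ are independent of each other and of $\theta$. Each is uniform on the sign vectors with positive sum. Given an ordering of the coordinates, define
\[
\gamma_i^{(t)}=\E[u_i^{(t)}\mid u^{(t)}_{<i}],\qquad\varphi_i^{(t)}=\min\{\gamma_i^{(t)},\tau\},\qquad\bar\varphi_i=\E\varphi_i^{(t)}\le\beta.
\]
We write $\gamma_i,\varphi_i\in\mathbb R^m$ for the corresponding columns. They are functions of $(\theta,\xi_{<i})$. We need two properties of these quantities.

\begin{lemma}\label{lem:walk}
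The value $\gamma_i^{(t)}\in[0,1]$ is a nonincreasing function of $\sum_{j<i}u_j^{(t)}$. Moreover,
\[
\sum_i\E\|\gamma_i\|^2\le2m,\qquad
\sum_i\E\big[\ip{\varphi_i}{\gamma_i}-\tfrac12\|\varphi_i\|^2\big]\ge m(\ln2-C\delta).
\]
\end{lemma}

\begin{lemma}\label{lem:order}
There is an ordering of the coordinates for which
\[
\sum_{t,i}\E\Big(\E\big[\theta_i(\varphi_i^{(t)}-\bar\varphi_i)\bigm|\Xi\big]\Big)^2\le Cm\delta^2.
\]
\end{lemma}

\begin{proof}[Proof of Proposition~\ref{prop:block}]
Use the ordering of Lemma~\ref{lem:order}. Let $Q_i$ be the true law of $\xi_i$ given $(\xi_{<i},O)$. Let $U_i$ be its law given $O$ under $\U$; this is the uniform law conditioned on the final state of weight $i$. Put $\kappa_i=\KL(Q_i\|U_i)$. Let $\kappa_i'$ be the relative entropy, with respect to the uniform law, of $\xi_i$ given $(\theta,\xi_{<i},s)$. The chain rule and \eqref{eq:dom} give
\begin{equation}\label{eq:kappas}
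\sum_i\E\kappa_i\le\Lambda,\qquad\sum_i\E\kappa_i'\le\Lambda.
\end{equation}
Draw $\xi_i'$ from $Q_i$ with fresh randomness, and put $X_i=\theta_i\ip{\varphi_i}{\xi_i}$ and $X_i'=\theta_i\ip{\varphi_i}{\xi_i'}$. Inequality \eqref{eq:dv} and $\ln z\le z-1$ imply
\begin{equation}\label{eq:var}
I(\theta;\xi_i\mid\xi_{<i},O)\ge\E\ln\max\{1+X_i,\tfrac12\}-\E(-\tfrac12-X_i')_+-\E X_i'.
\end{equation}
We sum each of the three terms over $i$.

\emph{The first term.}
For every real $x$, we have $\ln\max\{1+x,\frac12\}\ge x-x^2/2-x_-^3$. Given $(\theta,\xi_{<i})$, the variable $X_i$ has mean $\ip{\varphi_i}{\gamma_i}\ge0$ and variance at most $\|\varphi_i\|^2$, and it is $\sigma^2$-subgaussian. Thus $\E(X_i)_-^3\le C\sigma^3$. Also, $\ip{\varphi_i}{\gamma_i}^2\le\sigma^2\|\gamma_i\|^2$. By Lemma~\ref{lem:walk} and \eqref{eq:small}, the first terms sum to at least
\[
m(\ln2-C\delta)-m\sigma^2-CN\sigma^3\ge m(\ln2-C\delta).
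\]

\emph{The second term.}
Put $F_i(v)=(|\ip{\varphi_i}v|-\frac12)_+/(4\sigma^2)$. For fixed $\varphi_i$ and uniform $v$, the mean of $e^{F_i(v)}$ is at most $1+2e^{-3/(32\sigma^2)}\le1+C\sigma^2$. By \eqref{eq:dv},
\[
\E_{Q_i}F_i\le\kappa_i+\ln\E_{U_i}e^{F_i}.
\]
For fixed $(\theta,\xi_{<i},s)$, the last term is a function of $\xi_i$. Its exponential has mean at most $1+C\sigma^2$ when $\xi_i$ is uniform. A second use of \eqref{eq:dv} bounds its true conditional mean by $\kappa_i'+C\sigma^2$. Hence
\[
\sum_i\E(-\tfrac12-X_i')_+\le C\sigma^2(\Lambda+N\sigma^2)\le Cm\delta.
\]

\emph{The third term.}
Let $\zeta_i\in\mathbb R^m$ be the mean of $U_i$, and let $\zeta_i+e_i$ be the mean of $Q_i$. Both are functions of $\Xi$. Let $c_i\in\mathbb R^m$ have all entries equal to $\bar\varphi_i\E\theta_i$. Then
\begin{equation}\label{eq:three}
\E X_i'=\E\ip{c_i}{\xi_i}+\E\ip{\theta_i\varphi_i-c_i}{\zeta_i}+\E\ip{\theta_i\varphi_i-c_i}{e_i}.
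\end{equation}
By \eqref{eq:shift}, the first parts sum to at most $m\beta^2\|\E\theta\|^2\le2mh/N$.

For the second parts, condition on $(\theta,\xi_{<i},s)$. The vector $\theta_i\varphi_i-c_i$ is then fixed, with entries bounded by $2\tau$, and \eqref{eq:tilt} applies. By \eqref{eq:kappas} and \eqref{eq:small}, these parts sum to at most
\[
C\tau(mL)^{1/3}(\sqrt{N\Lambda}+\Lambda)\le CmTB\mu^{1/6}\le Cm\delta.
\]

For the last parts, draw $r=\lceil T\rceil$ independent teachers $\theta^1,\dots,\theta^r$ from the posterior given $\Xi$. Let $d_i$ be the average of $\theta_i\varphi_i-c_i$ over these teachers, each evaluated on the same $\Xi$. Then
\[
\E\ip{\theta_i\varphi_i-c_i}{e_i}=\E\ip{d_i}{e_i},\qquad\|d_i\|\le2\sigma,
\]
and $d_i$ is a function of $(\theta^1,\dots,\theta^r,\xi_{<i})$. Split $d_i$ into its conditional mean given $\Xi$ and its fluctuation. Lemmas~\ref{lem:walk} and~\ref{lem:order}, and $\bar\varphi_i^2\le1/N$, give
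\begin{equation}\label{eq:d}
\sum_i\E\|d_i\|^2\le Cm(\delta^2+\Delta^2)+2m/r\le Cm(\delta^2+\Delta^2).
\end{equation}

Define $W_i=\ln\E_{v\sim U_i}\exp\big(\ip{d_i}v^2/(4\|d_i\|^2)\big)\ge0$, with $W_i=0$ if $d_i=0$. By Jensen's inequality, $\ip{d_i}v$ is $C\|d_i\|^2(1+W_i)$-subgaussian under $U_i$. Therefore \eqref{eq:shift} gives
\[
|\ip{d_i}{e_i}|\le C\|d_i\|\sqrt{(1+W_i)\kappa_i}.
\]
Let $\kappa_i''$ be the relative entropy, with respect to the uniform law, of $\xi_i$ given $(\theta^1,\dots,\theta^r,\xi_{<i},s)$. With these variables fixed and $\xi_i$ uniform, the mean of $e^{W_i}$ is at most $\sqrt2$. So the true conditional mean of $W_i$ is at most $1+\kappa_i''$.

The $r$ teachers are independent given $\Xi$, and hence $I(\theta^1,\dots,\theta^r;\Xi)\le rm\ln2$. Together with the density bound for $\Xi$ and the entropy of $s$, this gives $\sum_i\E\kappa_i''\le m(1+r+B)$. The Cauchy--Schwarz inequality, \eqref{eq:kappas}, \eqref{eq:d} and \eqref{eq:small} now yield
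\[
\sum_i\E\ip{d_i}{e_i}\le C\sqrt\Lambda\,\big(m(\delta^2+\Delta^2)+\sigma^2m(r+B)\big)^{1/2}\le Cm\sqrt B\,(\delta+\Delta).
\]

Summing \eqref{eq:var}, we have shown that $I(\theta;\Xi\mid O)\ge m\ln2-Cm\sqrt B(\delta+\Delta)$. Since $O$ is a function of $\Xi$, we have $I(\theta;O)=I(\theta;\Xi)-I(\theta;\Xi\mid O)$, and the claim follows.
\end{proof}

To iterate the proposition, we reveal a little extra information whenever $\Delta$ is large. This is a form of the familiar pinning, or correlation rounding, argument \cite{montanari,rt}.

\begin{theorem}\label{thm:III}
For noise-free labels and $B\ge1$, every $(L,B)$-rule satisfies
\[
R\le e^{C(1+\alpha)\sqrt B}\,(L^2/N)^{1/400},
\]
where $C$ is an absolute constant.
\end{theorem}
\begin{proof}
We have $\mu\le2L/\sqrt N$. If $B>\mu^{-1/100}$, the right-hand side exceeds $1$ for large $C$, so assume otherwise. Cover the run by at most $(1+\alpha)/\mu$ blocks of length $m$. We construct an increasing record $\mathcal H_k$ that determines the states after $k$ blocks. The record $\mathcal H_0$ is empty. Put $I_k=I(\theta;\mathcal H_k)$.

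Before block $k+1$, append the integer $\lfloor-\ln P(\theta\mid\mathcal H_k)\rfloor$. It is nonnegative with mean at most $N\ln2$, so its entropy is at most $C\ln N$. The nonzero probabilities of the new posterior $\nu$ differ by a factor of at most $e$. Proposition~\ref{prop:block} therefore applies, conditionally on the record, with $h=1+\KL(\nu\|\mathrm{uniform})$. Here $\E h\le I_k+C\ln N$.

Call the block \emph{exceptional} if the mean of $\Delta^2$ over the record exceeds $\mu^{1/2}$. Append its whole data $\Xi$ if it is exceptional, and its outcome $O$ otherwise. The quantity $\E\|\E[\theta\mid\mathcal H_k]\|^2$ is nondecreasing and at most $N$, and an exceptional block increases it by at least $N\mu^{1/2}$. There are thus at most $\mu^{-1/2}$ exceptional blocks.

Since $\ln N\le Cm\mu^{1/100}$, we obtain
\[
I_{k+1}\le(1+C\mu\sqrt B)\,I_k+Cm\sqrt B\,\mu^{1/100}+m\cdot1\{\text{block }k+1\text{ is exceptional}\}.
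\]
After the last block, this gives $I_k\le Ne^{C(1+\alpha)\sqrt B}\mu^{1/100}$. Finally, \eqref{eq:shift} implies
\[
R^2\le\E\|\E[\theta\mid\mathcal H_k]\|^2/N\le2I_k/N.\qedhere
\]
\end{proof}

For bounded $\alpha$ and $B$, the overlap therefore vanishes whenever $L=o(\sqrt N)$. This is the necessity in \eqref{eq:main1}. The theorem also covers rules that use the exact output of a student with $L\le N$ equally spaced weight values. There $B=O(\log N)$, and a linear sample size requires $L\ge\sqrt N\,e^{-O(\sqrt{\log N})}$. The proofs of Theorems~\ref{thm:II} and~\ref{thm:III} remain valid when $\hat\theta$ is an arbitrary function of all final states.

\section{Matching rules and comparison with unrestricted updates}\label{sec:upper}
We now show that the bounds are attained. When a signal is available, the outputs of fast accumulators are periodically moved to slow counters. A similar transfer is used in training on resistive devices \cite{gokmen}.

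\begin{theorem}\label{thm:upper}
Fix a link, $q\in(0,1)$ and $\eps>0$. For large $N$, $L\ge N^\eps$ and $1\le B\le N$,
\[
n_q(L,0)\le C_{q,\eps}\Big(N+\frac{N^{3/2}}L\Big),\qquad
n_q(L,B)\le C_{q,\eps}\Big(N+\frac{N^{4/3}}{(L^2B)^{1/3}}\Big).
\]
\end{theorem}
\begin{proof}
We use Lemma~\ref{lem:amp} with $\eps/2$ in place of $\eps$, so that any fixed fraction of the $L$ states is enough. On column $i$, its output has mean of sign $\theta_i$ and magnitude at least $c_\eps H/\sqrt N$. By Hoeffding's inequality, the majority of $\ell=\lceil C_{q,\eps}N/H^2\rceil$ independent outputs equals $\theta_i$ with probability at least $(1+q)/2$. It remains to compute this majority.

For $B=0$, take $H=\sqrt N$. Then $\ell$ is constant, and each weight can keep its own tally at the cost of a constant factor in the number of states. This gives the first bound.

For $B\ge1$, put $m=N/B$ and $H=\min\{\sqrt m,(mL)^{1/3}\}$. One run of the accumulator takes at most $C_\eps m$ steps. Split each state into an answer bit and a register with $\lfloor L/2\rfloor$ values. With $K=\lceil2/\eps\rceil$, a tally of at most $\ell$ fits in $K$ registers, used as digits. Divide the weights into $K+2$ nearly equal groups, and treat one group at a time. Each weight of the current group runs the accumulator in its own register. Its tally occupies the registers of $K$ weights outside the group.

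After each run, update the digits of the tallies from the most to the least significant. A digit is incremented cyclically exactly when the output is $+1$ and all lower digits are maximal. This can be read off the current states, so one signal bit per digit suffices. The clock identifies the recipient of each bit. At most $N$ bits are needed, which takes $\lceil m\rceil$ steps. After $\ell$ runs, send the majorities to the answer bits in the same way, and reset the registers.

The total number of steps is at most $C_\eps\ell m\le C_{q,\eps}Nm/H^2$. Since $m/H^2=\max\{1,(N/(L^2B))^{1/3}\}$, the second bound follows.
\end{proof}

Together with Section~\ref{sec:lower}, this proves \eqref{eq:main1}--\eqref{eq:main3}. The general formulation in \cite{ku} allows any map $J'=f(J,x,y)$, with the estimate $\hat\theta_i=1$ when $J_i>L/2$ and $\hat\theta_i=-1$ otherwise. In that generality the conjecture is false.

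\begin{corollary}\label{cor:free}
Fix a link, $q\in(0,1)$ and $\eps>0$. For large $N$ and $L\ge N^\eps$, there are an initial state and a deterministic, time-independent map $J'=f(J,x,y)$ that reach overlap $q$ from $O(N)$ examples.
\end{corollary}
\begin{proof}
Use the preceding construction with $B=N$, $H=1$ and target overlap $(1+q)/2$. The accumulator may then simply return one input sign, so no randomness is needed. Encode the answer bit by the half of $\{1,\dots,L\}$ in which the state lies. Store the clock in $O(1/\eps)$ reserved weights, and let $f$ keep all states fixed once the clock has run out. The reserved weights change the overlap by $O(1/(\eps N))$.
\end{proof}

In particular, no argument that counts only the total number of stored bits can give the threshold $\sqrt N$.

\section{Conclusion}\label{sec:concl}
We have shown that on-line learning of the binary perceptron from $O(N)$ examples requires order $\sqrt N$ states per weight whenever the weights share a bounded number of bits per example. No choice of rounding or stepsizes lowers this order, whereas unrestricted communication between the weights does. For $L\ge N^\eps$, we have also determined the optimal sample size without a signal, and with a signal of any length under smooth label noise.

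Two questions remain open. One is whether the lower bound in \eqref{eq:main3} also holds for noise-free labels. The other is the optimal sample size for $L=N^{o(1)}$, where our lower bounds apply but our constructions do not.

\appendix
\section{Proofs of lemmas}\label{app}

\begin{proof}[\bf Proof of Lemma~\ref{lem:amp}]
A \emph{stage of radius $\rho$}, where $\rho$ is a positive integer, runs a walk from $0$ for $\rho^2$ steps, stopped on reaching $\pm\rho$. It outputs $\SR(S/\rho)$, where $S$ is the final position. Let the steps be independent signs of mean $b$, with $|b|\rho\le1$, and let $t^*$ be the hitting time of $\pm\rho$. By Wald's identity, the output has mean $b\,\E\min\{t^*,\rho^2\}/\rho$.

For $t_0=\lfloor\rho^2/16\rfloor$, Kolmogorov's inequality gives $P(t^*\le t_0)\le t_0/(15\rho/16)^2\le\frac12$. Hence $\E\min\{t^*,\rho^2\}\ge(t_0+1)/2$. The stage therefore multiplies the mean by a factor in $[\rho/32,\rho]$.

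On the raw inputs, a stage uses $2\rho+1$ states and $\rho^2$ time steps. Suppose instead that its steps are produced by a subroutine with $L'$ states and duration $m'$. To make one move, the clock visits the $2\rho-1$ interior positions in turn and reserves $m'$ time steps for each. The walk waits in a state that records its position and whether it has already moved. In the slot of its own position, a walk that has not yet moved enters the subroutine. The position need not be stored during this time, because the clock determines it. The stage thus uses at most $L'+4\rho+2$ states and $2\rho^3m'$ time steps. Different calls read disjoint inputs, so the moves are independent.

Put $k=\lceil1/\eps\rceil$, $\rho_0=\lfloor\min\{H,L/10\}\rfloor$ and $\rho=\lfloor(H/\rho_0)^{1/k}\rfloor\le N^{\eps/2}$. Use one stage of radius $\rho_0$, followed by $k$ nested stages of radius $\rho$. The product of the radii lies in $[2^{-k}H,H]$. The condition on the mean therefore holds at every stage, and the total factor lies in $[c_\eps H,H]$.

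For large $N$, the number of states is $2\rho_0+1+k(4\rho+2)\le L$. The duration is at most $\rho_0^2(2\rho^3)^k\le2^kH^3/\rho_0\le C_\eps(H^2+H^3/L)$.
\end{proof}

\begin{proof}[\bf Proof of Lemma~\ref{lem:freeze}]
Under $\U$ and given $O$, the entries of $Y$ are independent, so $Y$ is $K^2$-subgaussian. By the chain rule and \eqref{eq:dom}, the mean of $\KL(P(\cdot\mid O)\|\U(\cdot\mid O))$ is at most $\Lambda$. The first bound follows from \eqref{eq:shift}.

Under $\U$ and given $s$, the entries of $\bar Y$ are independent and bounded by $K$. Since $e^z\le1+2z$ on $[0,1]$,
\[
\ln\E_\U\big[e^{\|\bar Y\|^2/K^2}\bigm|s\big]\le2K^{-2}\,\E_\U[\|\bar Y\|^2\mid s].
\]
The second bound follows from \eqref{eq:dv} and \eqref{eq:dom}. Replacing every $M_i$ by a constant gives the last statement.
\end{proof}

\begin{proof}[\bf Proof of Lemma~\ref{lem:walk}]
It suffices to treat one row, so we omit $t$. Let $S_j$ be a sum of $j$ fair signs. Put $n'=N-i$ and $F(v)=P(v+S_{n'}>0)$. At the partial sum $v=\sum_{j<i}u_j$,
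\[
\gamma_i=\frac{F(v+1)-F(v-1)}{F(v+1)+F(v-1)}.
\]
We set $\gamma_i=1$ if the denominator vanishes. The numerator equals $P(S_{n'}=-v)$, since $N$ is odd. Binomial tails are log-concave, which gives the monotonicity. Moreover,
\begin{equation}\label{eq:hazard}
\gamma_i\le\frac{P(S_{n'}=-v)}{P(S_{n'}\ge-v)}\le C\,\frac{\sqrt{n'+1}+|v|}{n'+1}
\end{equation}
whenever the ratio is defined. For $v\ge0$, this holds because its denominator is at least $\frac12$. For $v<0$, use $P(S_{n'}=j+2)\ge(1-2(j+1)/n')\,P(S_{n'}=j)$ for $j\ge0$. It shows that each of the next $\lfloor cn'/(\sqrt{n'}+|v|)\rfloor$ point masses is at least half the mass at $-v$.

Under the law of $u$, the partial sum equals $v$ with probability $P(S_{i-1}=v)(F(v+1)+F(v-1))$. Hence \eqref{eq:hazard} gives
\[
\E\gamma_i^{5/2}=\sum_vP(S_{i-1}=v)\,P(S_{n'}=-v)\,\gamma_i(v)^{3/2}\le Ci^{-1/2}(N-i+1)^{-3/4},
\]
and so $\sum_i\E\gamma_i^{5/2}\le CN^{-1/4}$.

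Let $\psi(\gamma)$ be the relative entropy of a sign of mean $\gamma$ with respect to a fair sign. Then $\gamma^2/2\le\psi(\gamma)\le\gamma^2/2+\gamma^4$. The chain rule gives $\sum_i\E\psi(\gamma_i)=\ln2$, and therefore $\sum_i\E\gamma_i^2\le2$. Considering $\gamma_i\le\tau$ and $\gamma_i>\tau$ separately, we find
\[
\psi(\gamma_i)-\big(\varphi_i\gamma_i-\tfrac12\varphi_i^2\big)\le\tau^2\gamma_i^2+2\tau^{-1/2}\gamma_i^{5/2}.
\]
The means of the right-hand sides sum to at most $C(\tau^2+T^{-1/2})\le C\delta$.
\end{proof}

\begin{proof}[\bf Proof of Lemma~\ref{lem:order}]
Choose the ordering uniformly at random. It suffices to show that each row $t$ contributes at most $C\delta^2$ on average. The sum of its $N$ squared conditional means never exceeds $N\tau^2=\delta^{-4}$. We may thus discard events of probability $O(\delta^6)$.

\emph{Removing one row.}
Let $\nu'$ be the posterior given the other rows. It is $\nu$ conditioned on the set $\mathcal V$ of teachers consistent with them. These rows have density $2^{m-1}\nu(\mathcal V)$ with respect to the uniform law. So $\nu(\mathcal V)<e^{-2m}$ has probability at most $e^{-m}=O(\delta^6)$. We may therefore fix $\nu'$ with density $2^N\nu'\le e^{\delta N}$. It does not depend on the ordering.

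Regard $\varphi_i^{(t)}$ as a function $\varphi_i(u)$ on $\{\pm1\}^N$, and define
\begin{gather*}
f_i(u)=2\cdot1\Big\{\sum\nolimits_ju_j>0\Big\}\,(\varphi_i(u)-\bar\varphi_i),\\
Z(\xi)=2\nu'(\ip\theta\xi>0),\qquad\Gamma_i(\xi)=\E_{\nu'}[\theta_if_i(\theta\circ\xi)].
\end{gather*}
Row $t$ has density $Z$ with respect to the uniform law, and the conditional mean in the lemma is $\Gamma_i/Z$. For the rest of the proof, $\xi$ and $u$ are uniform. It is enough to show that
\begin{equation}\label{eq:goal}
P(Z<\tfrac12)\le Ce^{-c/\delta},\qquad\sum_i\E\Gamma_i^2\le C\delta^2,
\end{equation}
where the last mean includes the random ordering.

\emph{The denominator.}
With $z=\ip\theta\xi/\sqrt N$, we have $Z\ge8\,\E_{\nu'}z_+-8\,\E_{\nu'}(z-\frac14)_+$. For large $N$, the right-hand side has mean at least $2P(z\ge\frac14)\ge\frac34$. Both expectations are convex functions of $\xi\in\mathbb R^N$. They are $C\sqrt\delta$-Lipschitz, because \eqref{eq:dv} gives $\E_{\nu'}\ip\theta a^2\le C\delta N$ for unit vectors $a$. Talagrand's inequality \cite{blm} states that a convex $K$-Lipschitz function of independent fair signs deviates from its mean by $x$ with probability at most $Ce^{-cx^2/K^2}$. The first bound in \eqref{eq:goal} follows.

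\emph{The numerators.}
Write $\hat\nu'(S)=\E_{\nu'}\prod_{j\in S}\theta_j$. The function $f_i$ has mean zero, and $\sum_i\E f_i^2\le4$ by Lemma~\ref{lem:walk}. In terms of its Fourier coefficients, Parseval's identity gives
\begin{equation}\label{eq:parseval}
\E_\xi\Gamma_i^2=\sum_{S\ne\emptyset}\hat f_i(S)^2\,\hat\nu'(S\triangle\{i\})^2.
\end{equation}

We first remove the sets with $i\in S$ or $|S|>N/3$. As $\varphi_i$ does not depend on $u_i$, the sets containing $i$ have total weight $\sum_S\hat f_i(S)^2\le C\tau^2/\sqrt N$. For a monotone function bounded by $K$, the mean absolute discrete derivatives sum to at most $K\sqrt N$, since they are the absolute first-level Fourier coefficients. Applying this to the two factors of $f_i$ gives $\sum_S|S|\hat f_i(S)^2\le C\tau^2\sqrt N$. Hence the sets with $|S|>N/3$ also have weight at most $C\tau^2/\sqrt N$. Summed over $i$, the removed sets contribute at most $CT^2/\sqrt N\le C\delta^2$.

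For each remaining $S$, the set $S\triangle\{i\}$ has a size $k$ with $2\le k\le N/2$. Averaging over the ordering replaces the last factor in \eqref{eq:parseval} by
\[
\omega_k=\binom Nk^{-1}\sum_{|S'|=k}\hat\nu'(S')^2.
\]
The hypercontractive inequality \cite{odonnell} states that $\sum_S\rho^{|S|}\hat p(S)^2\le(\E|p|^{1+\rho})^{2/(1+\rho)}$ for $0\le\rho\le1$. For the density $p=2^N\nu'\le e^{\delta N}$, the right-hand side is at most $e^{2\rho\delta N}$.

If $k\le2\delta N$, take $\rho=k/(2\delta N)$ and use $\binom Nk\ge(N/k)^k$. This gives $\omega_k\le(2e\delta)^k\le C\delta^2$. If $2\delta N<k\le N/2$, Parseval's identity gives $\omega_k\le e^{\delta N}2^{-k}\le(e/4)^{\delta N}$. This is also at most $C\delta^2$, since $\delta\ge N^{-1/200}$. Summing \eqref{eq:parseval} over $i$ proves the second bound in \eqref{eq:goal}.
\end{proof}

\end{document}
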